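# Learning the Anchor Filter: Optimal Convergence Rates for Two-Circuit Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-circuit training pairs a fast stream of masked gradients with a slow stream of stale, unmasked *anchor* gradients. Ramasinghe et al. (2026) use the anchors to build a spectral filter for the masked stream. Their convergence theorem has a noise floor, and it assumes that the filter preserves the signal and contracts the noise. We modify their optimizer and remove both the floor and these assumptions. For an $m\times n$ weight matrix, a rank budget $r$ and an anchor delay $\Delta$, the mean squared gradient norm over $T$ steps is
$$O\left(\sqrt{\frac{LDV}{T}}+\frac{\Delta LD}{T}+\frac{r\Delta\sigma_{\rm a}^2}{T}\right),\qquad V=\frac{r^2}{mn}\sigma_{\rm m}^2+\Delta\sigma_\perp^2 .$$
Here $L$ is the smoothness constant, $D$ is the initial gap, $\sigma_{\rm m}^2$ is the variance of the isotropic mask noise, and $\sigma_\perp^2$ is the part of the anchor variance $\sigma_{\rm a}^2$ outside an *unknown* pair of rank-$r$ subspaces. The variance $V$ can be arbitrarily smaller than that of either circuit or of any scalar mixture of them. A lower bound for all randomized algorithms shows that none of the three terms can be improved in general, including the last, which is the cost of learning the subspaces.

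## 1 Introduction

Pipeline-parallel training over slow links is limited by activation traffic. Masking most activations restores throughput but makes the gradients noisy. Ramasinghe et al. [13] therefore run a second, unmasked circuit, whose gradients arrive $\Delta$ steps late. They form a filter $\mathcal P_t$ from the SVD of a moving average of these anchors, and they replace the masked gradient $g_t$ by $\alpha g_t+(1-\alpha)\mathcal P_tg_t$. Their main theorem is
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{1}{\mu_\alpha}\left(\frac{2D}{\eta T}+2\alpha^2\sigma_{\rm m}^2+2(1-\alpha)^2\rho\sigma_{\rm m}^2+(1-\alpha)^2\delta+L\eta G^2\right),\tag{1}$$
where $\mu_\alpha=1-(1-\alpha)^2\kappa$. The constants $(\kappa,\delta)$, $\rho$ and $G$ come from assumptions of signal preservation, noise contraction and bounded updates. The three middle terms remain however the step size $\eta$ and the horizon $T$ are chosen.

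Removing this floor is not enough to justify a second circuit. SGD on the better of the two circuits already has no floor, and its leading term is [6]
$$\sqrt{LD\min\{\sigma_{\rm m}^2,\Delta\sigma_{\rm a}^2\}/T}.\tag{2}$$
The question is whether a filter *learned from stale, noisy anchors* provably beats (2), and what learning it costs. Our contributions are:

- We give a two-sided spectral filter whose rank, residual and stability are controlled for every sequence of anchors, with no spectral gap.
- We prove a floor-free rate in which the contraction factor $r^2/(mn)$ anticipated in [13] multiplies the mask variance inside the $T^{-1/2}$ term. Only second moments of the noise are needed, and the true gradients need not have low rank.
- We prove a lower bound that matches the dependence on noise and delay. For sufficiently accurate anchors it also matches the learning cost, which determines the minimax complexity up to an absolute constant.

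## 2 Related Works

**Combining gradient sources.** Scalar weights for sources of unequal quality are studied in [12, 14]. They improve the variance in (2) by at most a factor of two. Chayti and Karimireddy [4] correct a cheap, possibly biased oracle with an expensive one, and their rates depend on total variances. Matrix weighting with *known* covariances is classical generalized least squares, and we do not claim it. Our subject is the case in which the geometry must be learned during training.

**Subspace filtering.** Apart from [13], the closest work is in private learning, where noisy gradients are projected onto a subspace estimated from public data [11, 18]. The nonconvex analysis of [18] estimates the subspace at the current iterate. It involves an eigengap and the gradient component outside the subspace. He et al. [9] show that filters built from the SVD of stochastic gradients can fail to converge.

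**Techniques.** Left and right Gram matrices are used in Shampoo [8]. Charging shrinkage to the energy outside a comparison subspace comes from Frequent Directions [7]. Including the current sample in the matrix follows [2, 15], and comparing with a predictable preconditioner is standard for AdaGrad [16]. Our lower bound builds on the chains of Carmon et al. [3] and the Bernoulli oracle of Arjevani et al. [1], in the spirit of hidden-path constructions [10]. The bound of [1], like its refinements for other variance models such as [5], allows noise in arbitrary directions. It therefore does not apply to our class.

## 3 Methodology

### 3.1 The Two Circuits

We minimize $F:\mathbb R^{m\times n}\to\mathbb R$ and write $d=mn$. The fast circuit returns one masked gradient per step. The anchor circuit takes a snapshot every $\Delta$ steps and returns a gradient at that snapshot $\Delta$ steps later.

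Cycle $j\ge0$ consists of the steps $j\Delta\le t<(j+1)\Delta$. Put $x_j=w_{j\Delta}$ and $x_{-1}=w_0$. The anchor $a_j$ is evaluated at $x_{j-1}$ and arrives at the start of cycle $j$. Obtaining $a_0$ takes $\Delta$ start-up steps, after which the fast circuit never waits.

### 3.2 Learning the Spectral Filter

Fix a damping $\lambda>0$ and integer rank budgets $1\le r_1\le m$ and $1\le r_2\le n$. For $C\succeq0$ define
$$Q(C)=C(C+\lambda I)^{-1},\qquad \varphi(C)=\operatorname{tr}Q(C).$$
Thus $Q$ is the soft threshold used in [13], and $\varphi$ is an effective rank.

**Forgetting only when the budget is exceeded.** We keep left and right Gram matrices, starting from $C^1_{-1}=0$ and $C^2_{-1}=0$. Let $A^1_j=a_j$ and $A^2_j=a_j^\top$. For $i=1,2$, take the largest $\beta\in[0,1]$ with $\varphi(\beta C^i_{j-1})\le2r_i$, and set
$$\widetilde C^i_j=\beta C^i_{j-1},\qquad C^i_j=\widetilde C^i_j+A^i_j(A^i_j)^\top,\qquad q^i_j=\varphi(C^i_j)-\varphi(\widetilde C^i_j).$$
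We call $q_j=q_j^1+q_j^2$ the *novelty* of the anchor.

**Two-sided filter with a safeguard.** A single anchor could increase both effective ranks sharply. In that case we use a rank-one projection for one cycle:
$$\mathcal P_j(X)=\begin{cases}Q(C^1_j)\,X\,Q(C^2_j),&q_j\le1,\\[2pt] \langle a_j,X\rangle\,a_j/\|a_j\|^2,&q_j>1.\end{cases}$$

### 3.3 End-to-End Training Procedure

At each step of cycle $j$ we update
$$w_{t+1}=w_t-\eta\big(\mathcal P_jg_t+(I-\mathcal P_j)a_j\big).\tag{3}$$
In the directions that the filter removes, the update uses the stale anchor. These directions still receive a descent signal, so no signal-preservation assumption is needed. The filter stores two Gram matrices and one anchor, and it needs two eigendecompositions per cycle.

## 4 Convergence Analysis

Suppose that the mask noise is isotropic with total variance $\sigma_{\rm m}^2$, and take $r_1=r_2=r$. Let $\sigma_\perp^2$ bound the anchor noise outside some fixed pair of rank-$r$ subspaces. This is no restriction, since $\sigma_\perp=\sigma_{\rm a}$ is always valid. Put $V=r^2\sigma_{\rm m}^2/(mn)+\Delta\sigma_\perp^2$.

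**Theorem 1 (Informal; full version in Appendix A).** *With suitable $\eta$ and $\lambda$, and without knowledge of the subspaces, update (3) satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2=O\left(\sqrt{\frac{LDV}{T}}+\frac{\Delta LD}{T}+\frac{r\Delta\sigma_{\rm a}^2}{T}\right).$$

**Theorem 2 (Informal; full version in Appendix B).** *Suppose that $V\le\Delta\sigma_{\rm a}^2\le\sigma_{\rm m}^2/n$, the dimension is large, and $r$ is at least logarithmic. The optimal number of steps to reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$, over all randomized algorithms, is*
$$\Theta\left(\frac{LDV}{\epsilon^4}+\frac{LD}{\epsilon^2}\min\Big\{\Delta,\,1+\frac{\sigma_{\rm m}^2}{\epsilon^2}\Big\}+\min\Big\{r,\frac{LD}{\epsilon^2}\Big\}\frac{\Delta\sigma_{\rm a}^2}{\epsilon^2}\right).$$

The three terms are the costs of noise, delay and learning. The two minima reflect the option of running SGD on one circuit alone.

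For comparison with (2), take $\sigma_\perp=0$ and $\Delta\sigma_{\rm a}^2=\sigma_{\rm m}^2$. Theorem 1 then reduces the leading term of the step count by a factor of order $mn/r^2$.

## 5 Conclusion

The benefit of spectral anchor correction can be proved from assumptions on the objective and the noise alone. A filter learned online achieves the same leading rate as one that is given the subspaces. Learning adds a $1/T$ term, which is linear in the rank and cannot be removed in general.

## Limitations

Theorem 1 concerns the modified update (3). It uses a regular anchor schedule and step sizes $O(1/(L\Delta))$, whereas (1) allows $\eta\le1/L$. Appendix C gives a smaller improvement for the original update.

Like [13], we analyze SGD-type steps with unbiased masked gradients. Masks placed before nonlinear layers are generally biased [17], and we do not treat that bias. We report no experiments.

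The lower bound requires a dimension that grows with $LD/\epsilon^2$. When $\Delta\sigma_{\rm a}^2>\sigma_{\rm m}^2/n$, our upper and lower bounds on the learning term differ.

## A Convergence Analysis with a Learned Anchor Filter

### A.1 Setup

Unmarked norms and inner products are Frobenius. Write
$$g_t=\nabla F(w_t)+\xi_t,\qquad a_j=\nabla F(x_{j-1})+\zeta_j.$$
The *past* of a gradient is everything the optimizer received before it. In particular, $x_j$ is determined by the past of $a_j$, and $\mathcal P_j$ is determined by the past of each $g_t$ in cycle $j$.

### A.2 Assumptions

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F(w_0)-\inf F\le D$.

**Assumption 2 (Masked gradients).** Given its past, $\xi_t$ has mean zero and covariance at most $s^2I_d+B_t$, where $B_t\succeq0$ and $\operatorname{tr}B_t\le\sigma_0^2$. We write $\sigma_{\rm m}^2=\sigma_0^2+ds^2$.

**Assumption 3 (Anchor gradients).** Given its past, $\zeta_j$ has mean zero and second moment at most $\sigma_{\rm a}^2$, where $\sigma_{\rm a}>0$. For some fixed orthogonal projectors $\Pi_1,\Pi_2$ of ranks $r_1,r_2$,
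$$\mathbb E\|\zeta_j-\Pi_1\zeta_j\Pi_2\|^2\le\sigma_\perp^2\quad\text{for all }j.$$

Any two unbiased bounded-variance oracles with fresh samples satisfy Assumptions 2 and 3, with $s=0$ and $\sigma_\perp=\sigma_{\rm a}$. The case $\sigma_0=0$ contains the isotropic model of [13, Lemma 2]. The term $B_t$ allows additional anisotropic noise, such as minibatch noise.

### A.3 Supporting lemma

Let $\widetilde{\mathcal P}_j(X)=Q(\widetilde C_j^1)XQ(\widetilde C_j^2)$. This operator is determined by the past of $a_j$.

**Lemma 1 (Pathwise properties of the filter).** *For every sequence of anchors:*

*(a) $\mathcal P_j$ is self-adjoint, $0\preceq\mathcal P_j\preceq I$, and $\operatorname{tr}\mathcal P_j\le9r_1r_2$.*

*(b) $\|(I-\mathcal P_j)a_j\|^2\le2\lambda q_j$.*

*(c) $\|\mathcal P_j-\widetilde{\mathcal P}_j\|_{\rm op}^2\le q_j$.*

*(d) For every $J$ and all orthogonal projectors $\Pi_1,\Pi_2$ of ranks $r_1,r_2$,*
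$$\sum_{j<J}q_j\le r_1+r_2+\frac4\lambda\sum_{j<J}\|a_j-\Pi_1a_j\Pi_2\|^2 .$$

*Proof.* We have $Q(C)=I-\lambda(C+\lambda I)^{-1}$. Inversion reverses the positive definite order, so $Q(C_j^i)-Q(\widetilde C_j^i)$ is positive semidefinite with trace $q_j^i$. Its operator norm is therefore at most $q_j^i$.

The function $\varphi$ is concave, with gradient $(I-Q(C))^2/\lambda$. Its tangent inequality at $C_j^i$ gives
$$\|(I-Q(C_j^i))A_j^i\|^2\le\lambda q_j^i.\tag{4}$$

Suppose that $q_j\le1$, and abbreviate $Q_i=Q(C_j^i)$. The eigenvalues of $\mathcal P_j$ are the products of those of $Q_1$ and $Q_2$. Its trace is thus at most $(2r_1+1)(2r_2+1)$, which proves (a). Part (b) follows from (4) and the identity
$$a_j-Q_1a_jQ_2=(I-Q_1)a_j+Q_1a_j(I-Q_2).$$
Changing one factor at a time gives $\|\mathcal P_j-\widetilde{\mathcal P}_j\|_{\rm op}\le q_j\le\sqrt{q_j}$, which is (c).

If $q_j>1$, then $\mathcal P_j$ is a rank-one projector that fixes $a_j$, so (a) and (b) hold. Both operators in (c) lie between $0$ and $I$, so their difference has norm at most $1$.

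For (d), fix a side $i$ and put $\theta(C)=\operatorname{tr}((I-\Pi_i)C)/\lambda$. Since $Q(C)\preceq I$ and $Q(C)\preceq C/\lambda$,
$$\varphi(C)\le r_i+\theta(C).\tag{5}$$
The potential $\Phi=\varphi-2\theta$ therefore starts at zero and never exceeds $r_i$.

Forgetting does not decrease $\Phi$. Indeed, if $\beta<1$, then $\beta>0$ and $\varphi(\beta C)=2r_i$, so (5) gives $\theta(\beta C)\ge r_i$. Concavity gives $\varphi(C)\le\varphi(\beta C)/\beta$. Hence
$$\varphi(C)-\varphi(\beta C)\le2r_i(\beta^{-1}-1)\le2\big(\theta(C)-\theta(\beta C)\big).$$

Adding anchor $j$ changes $\Phi$ by $q_j^i-2\|(I-\Pi_i)A_j^i\|^2/\lambda$. It follows that
$$\sum_{j<J}q_j^i\le r_i+\frac2\lambda\sum_{j<J}\|(I-\Pi_i)A_j^i\|^2.$$
Finally, $\|(I-\Pi_i)A_j^i\|\le\|a_j-\Pi_1a_j\Pi_2\|$. Summing over the two sides proves (d). ∎

### A.4 Main result

**Theorem 3 (Convergence with a learned filter).** *Suppose Assumptions 1–3 hold, and define*
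$$V=\sigma_0^2+r_1r_2s^2+\Delta\sigma_\perp^2.$$
*Let $0<\eta\le1/(240L\Delta)$ and $\lambda=\sigma_{\rm a}^2/(\eta L\Delta)$. For every positive multiple $T$ of $\Delta$, update (3) satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{9D}{\eta T}+250\,\eta LV+250\,\frac{(r_1+r_2)\Delta\sigma_{\rm a}^2}{T}.$$

**Reading the bound.** The choice $\eta=\min\{1/(240L\Delta),\sqrt{D/(LVT)}\}$ gives Theorem 1. The projectors $\Pi_1,\Pi_2$ appear only in the analysis.

### A.5 Proof of Theorem 3

Put $J=T/\Delta$, $\gamma=\eta\Delta$ and $h=\gamma L\le1/240$, so that $\sigma_{\rm a}^2=h\lambda$. Write $\nabla_j=\nabla F(x_j)$ and
$$\Gamma=\sum_{j<J}\mathbb E\|\nabla_j\|^2,\qquad R=\frac{JV}{\Delta}+\lambda(r_1+r_2).$$
All iterates are square integrable, because the filters are contractions and $\nabla F$ is Lipschitz.

**Part 1: total novelty.** The map $X\mapsto X-\Pi_1X\Pi_2$ is an orthogonal projection, and $\zeta_j$ is conditionally centered. Therefore
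$$\mathbb E\|a_j-\Pi_1a_j\Pi_2\|^2\le\mathbb E\|\nabla_{j-1}\|^2+\sigma_\perp^2.$$
Since $\nabla_{-1}=\nabla_0$, Lemma 1(d) gives
$$\lambda\sum_{j<J}\mathbb Eq_j\le\lambda(r_1+r_2)+8\Gamma+4J\sigma_\perp^2\le8\Gamma+4R.\tag{6}$$

**Part 2: movement within a cycle.** Let $\delta_j=\max_{0\le i\le\Delta}\mathbb E\|w_{j\Delta+i}-x_j\|^2$ and $\delta_{-1}=0$. Summing over the first $i$ steps of cycle $j$,
$$\frac{x_j-w_{j\Delta+i}}{\eta}=i\mathcal P_j\nabla_j+\mathcal P_j\sum_t(\nabla F(w_t)-\nabla_j)+\sum_t\mathcal P_j\xi_t+i(I-\mathcal P_j)a_j .$$
The terms $\mathcal P_j\xi_t$ are martingale differences. By Lemma 1(a), each has second moment at most $\sigma_0^2+9r_1r_2s^2$. Lemma 1(b) bounds the last term, so
$$\delta_j\le4\gamma^2\Big(\mathbb E\|\nabla_j\|^2+L^2\delta_j+\frac{\sigma_0^2+9r_1r_2s^2}{\Delta}+2\lambda\mathbb Eq_j\Big).$$
We absorb the term $4h^2\delta_j\le\delta_j/5$, sum over $j$, and use the first inequality in (6). This gives
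$$\sum_{j<J}\delta_j\le5\gamma^2(17\Gamma+9R).\tag{7}$$

**Part 3: bias from reusing the anchor.** Let a bar denote an average over cycle $j$. Then
$$x_{j+1}-x_j=-\gamma\big(\nabla_j+e_j+\mathcal P_j\bar\xi+(I-\mathcal P_j)\zeta_j\big),$$
where
$$e_j=\mathcal P_j\big(\overline{\nabla F(w_t)}-\nabla_j\big)+(I-\mathcal P_j)(\nabla_{j-1}-\nabla_j).$$
Smoothness gives $\mathbb E\|e_j\|^2\le2L^2(\delta_j+\delta_{j-1})$. By Young's inequality,
$$\mathbb E\langle\nabla_j,e_j\rangle\ge-\tfrac14\mathbb E\|\nabla_j\|^2-2L^2(\delta_j+\delta_{j-1}).$$
Also $\mathbb E\langle\nabla_j,\mathcal P_j\bar\xi\rangle=0$.

The remaining term need not be centered, because $\mathcal P_j$ depends on $\zeta_j$. However, $\mathbb E\langle\nabla_j,(I-\widetilde{\mathcal P}_j)\zeta_j\rangle=0$. Subtracting this and using Lemma 1(c),
$$\begin{aligned}\big|\mathbb E\langle\nabla_j,(I-\mathcal P_j)\zeta_j\rangle\big|&\le\mathbb E\big[\|\nabla_j\|\,\|\zeta_j\|\sqrt{q_j}\big]\\&\le\mathbb E\frac{\|\nabla_j\|^2\|\zeta_j\|^2}{4\sigma_{\rm a}^2}+\sigma_{\rm a}^2\mathbb Eq_j\le\tfrac14\mathbb E\|\nabla_j\|^2+h\lambda\mathbb Eq_j .\end{aligned}$$
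The last step conditions on the past of $a_j$.

**Part 4: descent and telescoping.** Smoothness and Part 3 give
$$\mathbb EF(x_{j+1})\le\mathbb EF(x_j)-\frac\gamma2\mathbb E\|\nabla_j\|^2+\gamma h\lambda\mathbb Eq_j+2\gamma L^2(\delta_j+\delta_{j-1})+\frac L2\delta_j.$$
Sum over $j$, divide by $\gamma$, and insert (6) and (7). Since $20h^2+5h/2\le3h$,
$$\frac\Gamma2\le\frac D\gamma+h(8\Gamma+4R)+3h(17\Gamma+9R)=\frac D\gamma+59h\Gamma+31hR.$$
As $59h\le1/4$, we obtain $\Gamma\le4D/\gamma+124hR$. Using (7) once more,
$$\frac1\Delta\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le2\Gamma+2L^2\sum_{j<J}\delta_j\le(2+170h^2)\Gamma+90h^2R\le\frac{9D}\gamma+250hR.$$
Divide by $J$, and note that $\gamma J=\eta T$ and $hR/J=\eta LV+(r_1+r_2)\Delta\sigma_{\rm a}^2/T$. ∎

### A.6 Discussion

For a model with several weight matrices, filter each matrix separately and add the novelties. Lemma 1 then holds for the direct sum of the filters, with $r_1r_2$ and $r_1+r_2$ replaced by their sums over the matrices. Theorem 3 follows with the same replacements.

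## B Optimality of the Rate

### B.1 Setup

An algorithm may be randomized, and it knows all scalar parameters. At each time $t=0,\dots,T-1$ it chooses an arbitrary masked query, whose gradient is available at time $t+1$. At multiples of $\Delta$ it also chooses an arbitrary anchor query, whose gradient is available at time $t+\Delta$. It outputs $\widehat w$ at time $T$. We take $w_0=0$ and count the output as a final query.

Our hard function has an *address* block $z\in\mathbb R^b$, a *key* block $x\in\mathbb R^K$, and *lock* blocks $y_1,\dots,y_N\in\mathbb R^b$. For each $j\le N$ it has unit vectors $\bar z_j,\bar x_j,\bar y_j$, called *centers*. The first unopened lock $j$ pulls $z$ to $\bar z_j$. There, a hint pulls $x$ to $\bar x_j$, which in turn opens lock $j$. All stages share the same key coordinates, so the noise on these coordinates is paid for at every stage.

Fix three smooth functions:

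- $\psi$ is radial with values in $[0,1]$. It equals $1$ on $\|v\|\le1/16$ and $0$ on $\|v\|\ge1/8$, and $\|\nabla\psi\|\le32$.
- $\omega$ is radial and radially nonincreasing, with values in $[0,1]$. It is constant near $0$ and vanishes on $\|v\|\ge1/4$. Moreover, $\|\nabla\omega\|\ge1$ on $1/16\le\|v\|\le1/8$.
- $\chi:\mathbb R\to[-3,3]$ is the identity on $[-2,2]$. Its derivative lies in $[0,1]$ and vanishes outside $[-3,3]$.

With the radial profiles fixed, the first two derivatives of these functions are bounded independently of the dimension. Define
$$t_j=\psi(y_j-\bar y_j),\qquad Z(y)=\sum_j(1-t_j)\Big(\prod_{i<j}t_i\Big)\bar z_j.$$
Let $A_2=1552$, $A_1=17(96A_2+1)$ and $A_3=64A_1+4$. The $j$th *hint* is
$$H_j=-A_2\,\psi(z-\bar z_j)\,\chi(\langle\bar x_j,x\rangle),$$
and the hard function is
$$\begin{aligned}f={}&A_1\sqrt{1+\|z-Z(y)\|^2}+\frac{A_2}2\|x\|^2+\sum_jH_j\\&+\sum_j\Big(\tfrac12\|y_j\|^2-\psi(x-\bar x_j)\,\chi(\langle\bar y_j,y_j\rangle)-A_3\,\omega(y_j-\bar y_j)\Big).\end{aligned}$$
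The centers are *separated* if the $\bar z_j$ are pairwise more than $1/4$ apart, and so are the $\bar x_j$.

### B.2 Supporting lemmas

**Lemma 2 (Smoothness and gap).** *There is an absolute constant $C_0\ge1$ such that, for separated centers, $f$ is $C_0$-smooth and $f(0)-\inf f\le C_0N$.*

*Proof.* Near any point, at most one $\psi(z-\bar z_j)$ and at most one $\psi(x-\bar x_j)$ is nonzero. The two coupling sums therefore have bounded Hessians, and $f\ge-3A_2-N(3+A_3)$. Also $f(0)\le2A_1$, which gives the gap. The block-separable terms have bounded Hessians as well. Since $\sqrt{1+\|\cdot\|^2}$ has bounded first and second derivatives, it remains to bound those of $Z$.

Consider independent coins with success probabilities $t_i$. Then $Z$ is the expectation of $\bar z_j$ at the first failure $j$, with value zero if there is no failure. It is affine in each $t_i$, and for $i<j$,
$$\|\partial_{t_i}Z\|\le2\pi_i,\qquad\|\partial_{t_i}\partial_{t_j}Z\|\le2\pi_{ij},\qquad\text{where }\ \pi_i=\prod_{l<i}t_l,\quad\pi_{ij}=\prod_{l<j,\ l\ne i}t_l .$$
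The possible positions of the first failure are disjoint events, as are those of the first two failures. Hence
$$\sum_i\pi_i(1-t_i)\le1,\qquad\sum_{i<j}\pi_{ij}(1-t_i)(1-t_j)\le1.$$
Let $M$ bound the Hessian of $\psi$. Since $1-\psi\ge0$, we have $\|\nabla t_i\|^2\le2M(1-t_i)$. For a unit direction $v=(v_1,\dots,v_N)$, Cauchy–Schwarz now gives
$$\|DZ[v]\|\le2\sqrt{2M}\sum_i\pi_i\sqrt{1-t_i}\,\|v_i\|\le2\sqrt{2M}$$
and
$$\|D^2Z[v,v]\|\le2M+8M\sum_{i<j}\pi_{ij}\sqrt{(1-t_i)(1-t_j)}\,\|v_i\|\|v_j\|\le10M.\qquad∎$$

**Lemma 3 (No early stationary point).** *For separated centers, $\|y_N-\bar y_N\|>1/4$ implies $\|\nabla f\|\ge1/8$.*

*Proof.* Suppose that $\|\nabla f\|<1/8$.

*Locks.* If $1/16<\|y_i-\bar y_i\|<1/8$ for some $i$, then
$$\|\nabla_{y_i}f\|\ge A_3-64A_1-\tfrac98-1>1.$$
So no lock lies in this shell. Let $j$ be the first index with $\|y_j-\bar y_j\|\ge1/8$. Then $t_i=1$ for $i<j$, $t_j=0$ and $\nabla t_j=0$. In particular $Z=\bar z_j$.

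*Address.* If $\|z-\bar z_j\|\ge1/16$, then $\|\nabla_zf\|\ge A_1/17-96A_2=1$. Hence $\psi(z-\bar z_j)=1$, and all other hints vanish.

*Key.* The lock terms contribute at most $96$ to $\|\nabla_xf\|$. Therefore
$$\|x-\chi'(\langle\bar x_j,x\rangle)\bar x_j\|\le97/A_2=1/16.$$
This forces $\|x\|<2$. Thus $\chi'(\langle\bar x_j,x\rangle)=1$ and $\psi(x-\bar x_j)=1$.

*Lock $j$.* We now have
$$\nabla_{y_j}f=y_j-\chi'(\langle\bar y_j,y_j\rangle)\bar y_j-A_3\nabla\omega(y_j-\bar y_j).$$
If $\|y_j\|\le2$, this equals $y_j-\bar y_j$ times a scalar that is at least one, so its norm is at least $1/8$. If $\|y_j\|>2$, the last term vanishes and the norm exceeds $1$. Both cases are contradictions. ∎

**Lemma 4 (Guessing a center).** *If $u$ is uniform on $\{\pm k^{-1/2}\}^k$ and $v$ is independent of $u$, then $\Pr(\|u-v\|\le1/4)\le e^{-k/3}$.*

*Proof.* Fix $v$. In each coordinate, one of the two signs contributes at least $1/k$ to $\|u-v\|^2$. The probability is thus at most $\Pr(\mathrm{Bin}(k,1/2)\le k/16)$. By Hoeffding's inequality, this is at most $e^{-2k(7/16)^2}\le e^{-k/3}$. ∎

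### B.3 Main result

Write $N_\epsilon=LD/\epsilon^2$, let $V$ be as in Theorem 3, and define
$$T_*=N_\epsilon\left(\frac V{\epsilon^2}+\min\Big\{\Delta,1+\frac{\sigma_{\rm m}^2}{\epsilon^2}\Big\}\right)+\min\{r_1,N_\epsilon\}\frac{\min\{\Delta\sigma_{\rm a}^2,\,ms^2\}}{\epsilon^2}.$$

**Theorem 4 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that $s>0$, $r_1\ge r_2$, $V\le\min\{\sigma_{\rm m}^2,\Delta\sigma_{\rm a}^2\}$, and*
$$N_\epsilon\ge C,\qquad r_1\ge C\log T_*,\qquad d\ge CN_\epsilon\log T_* .$$
*For every algorithm that uses $T\le cT_*$ steps, there is an instance satisfying Assumptions 1–3 on which $\mathbb E\|\nabla F(\widehat w)\|^2\ge2\epsilon^2$.*

The condition on $V$ says that the filtered variance is no worse than the variance of either circuit.

**Corollary 1 (Minimax complexity).** *If in addition $\Delta\sigma_{\rm a}^2\le ms^2$, the minimax number of steps to reach $\mathbb E\|\nabla F(\widehat w)\|^2\le\epsilon^2$ is $\Theta(T_*)$.*

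*Proof.* Under Assumption 1, SGD with an unbiased oracle of variance $\sigma^2$ needs $O(N_\epsilon(1+\sigma^2/\epsilon^2))$ calls [6]. If $\Delta\ge1+\sigma_{\rm m}^2/\epsilon^2$, run it on the masked circuit. Otherwise, if $r_1\ge N_\epsilon$, run it on the anchor circuit. In the remaining case, apply Theorem 3 and return a uniformly random iterate. Each choice takes $O(T_*)$ steps, including start-up. ∎

### B.4 Proof of Theorem 4

**Part 1: scaling.** Let $\vartheta=16C_0\epsilon/L$ and $F(w)=(L\vartheta^2/C_0)f(w/\vartheta)$. The blocks of $f$ occupy disjoint sets of matrix entries, and $F$ ignores the other entries. Then $\nabla F(w)=16\epsilon\nabla f(w/\vartheta)$. For separated centers, Lemma 2 gives Assumption 1 whenever
$$N\le N_0:=\lfloor N_\epsilon/(256C_0^2)\rfloor .$$

Each scaled hint has gradient norm at most $\varkappa:=16\cdot97A_2\,\epsilon$. Let $H$ be the sum of the scaled hints. For separated centers, $\|\nabla H\|\le\varkappa$ as well.

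Draw all centers independently as normalized sign vectors. Put $b=\lceil C_1\log T_*\rceil$ for a large absolute constant $C_1$. For large enough $C$, we have $N_0\ge2$, $r_1\ge2b\ge4$ and $(N_0+1)b\le d/2$.

**Part 2: four instances.** Let $k=r_1r_2$ and $V_1=\sigma_0^2+ks^2$. Let $\Pi$ be the coordinate projector onto the top-left $r_1\times r_2$ submatrix. Each instance has a phase length $\ell$, used in Part 3.

| Instance | $N$ | $K$ | Anchor noise | $\ell$ |
|---|---|---|---|---|
| I (delay) | $N_0$ | $\lceil d/2\rceil$ | $0$ | $\min\{\Delta,1+\lfloor ds^2/(24\varkappa^2)\rfloor\}$ |
| II (outside noise) | $N_0$ | $\lceil d/2\rceil$ | $\mathcal N(0,\sigma_\perp^2I/d)$ | $1+\lfloor\Delta\sigma_\perp^2/(48\varkappa^2)\rfloor$ |
| III (inside noise) | $N_0$ | $\lceil k/2\rceil$ | $\mathcal N(0,V_1\Pi/(k\Delta))$ | $1+\lfloor V_1/(48\varkappa^2)\rfloor$ |
| IV (learning) | $\min\{N_0,\lfloor r_1/2\rfloor\}$ | $\lceil m/2\rceil$ | $(B/p-1)\nabla H$ | $1+\lfloor ms^2/(24\varkappa^2)\rfloor$ |

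Omit II if $\sigma_\perp=0$. In IV, $B$ is a fresh Bernoulli coin with mean $p=\varkappa^2/(\varkappa^2+\sigma_{\rm a}^2)$. The mask noise is $\mathcal N(0,s^2I)$, except in III, where it is $\mathcal N(0,s^2I+\sigma_0^2\Pi/k)$.

In III, place the address and key inside the top-left submatrix. In IV, place them in the first column. All other placements are arbitrary. The inequalities of Part 1 guarantee enough room, and they give $K\ge b$.

Assumption 2 holds in every case. Assumption 3 holds in I–III because $V\le\Delta\sigma_{\rm a}^2$. In IV, for separated centers, the noise has second moment at most $(1/p-1)\varkappa^2=\sigma_{\rm a}^2$. It lies in the first column, within the span of the address coordinates and $\bar x_1,\dots,\bar x_N$. This span has dimension at most $b+N\le r_1$, so Assumption 3 holds there too.

**Part 3: a truncated run.** Divide the times $0,\dots,T$ into phases, numbered from $1$. A phase starts at every multiple of $\ell$. In IV, a phase also starts whenever an anchor with $B=1$ arrives. The phases depend only on the coins. Condition on the coins, and suppose for now that there are at most $N$ phases.

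In phase $j$, call the centers $\bar z_i$ with $i>j$, and $\bar x_i,\bar y_i$ with $i\ge j$, *hidden*. Obtain $f_j$ from $f$ by replacing with zero every $\psi$ or $\omega$ centered at a hidden center. The only hidden center on which $f_j$ depends is $\bar x_j$, and it enters only through $H_j$.

In the *truncated run*, queries submitted in phase $j$ are answered using $f_j$ and its hints in place of $f$ and its hints. A query $w$ *hits* a center if the corresponding block of $w/\vartheta$ is within $1/4$ of it. If a query hits no hidden center, all deleted functions vanish in a neighborhood of it. With shared randomness, the true and truncated runs therefore agree unless a query of the truncated run hits a hidden center.

**Part 4: hits are unlikely.** Fix a query in phase $j$ of the truncated run. It is independent of each hidden center other than $\bar x_j$. By Lemma 4, it hits any given one of them with probability at most $e^{-b/3}$.

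For $\bar x_j$, compare with a *null run* in which $H_j$ is also deleted from $f_j$. In that run the query is independent of $\bar x_j$, so it hits $\bar x_j$ with probability at most $e^{-K/3}$.

Fix the centers and the algorithm's seed, and list the answers received before the query in order of arrival. Their conditional laws in the two runs differ only for queries submitted in phase $j$. There are at most $\ell-1$ such masked answers and at most $\lfloor(\ell-1)/\Delta\rfloor$ such anchors. In I there are no such anchors. In IV they all have $B=0$, so they contain no hint and have the same law in both runs.

Every other affected answer is Gaussian. Its mean shifts by at most $\varkappa$, and the shift is supported on the address and key coordinates. If the noise variance per coordinate there is $\nu$, the conditional likelihood ratio has second moment at most $e^{\varkappa^2/\nu}$ under the null law. By iterated conditioning, the full likelihood ratio $\Lambda$ satisfies
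$$\log\mathbb E_{\rm null}\Lambda^2\le(\ell-1)\varkappa^2\cdot\begin{cases}1/s^2&\text{in I and IV},\\2d/(\Delta\sigma_\perp^2)&\text{in II},\\2k/V_1&\text{in III}.\end{cases}$$
In II we used $\Delta\sigma_\perp^2\le ds^2$, which follows from $V\le\sigma_{\rm m}^2$.

The choice of $\ell$ makes the right side at most $K/12$ in each case. Now average over the centers and the seed. By Cauchy–Schwarz, the truncated query hits $\bar x_j$ with probability at most
$$\sqrt{e^{K/12}e^{-K/3}}=e^{-K/8}\le e^{-b/8}.$$

There are at most $2(T+1)$ queries and $3N$ centers. By Lemma 4, separation fails with probability at most $N^2e^{-b/3}$. The probability of a hit or a failure of separation is therefore at most
$$6N(T+1)e^{-b/8}+N^2e^{-b/3}\le\tfrac14,$$
because $N,T\le T_*$ and $C_1$ is large.

**Part 5: counting phases.** In I–III there are at most $N$ phases whenever $T\le(N-1)\ell$. In IV, suppose that
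$$T\le(N-1)\min\Big\{\frac\ell2,\ \frac{\Delta\sigma_{\rm a}^2}{8\varkappa^2}\Big\}.$$
The expected number of arrivals with $B=1$ is at most $pT/\Delta\le(N-1)/8$. By Markov's inequality, with probability at least $3/4$ there are at most $(N-1)/2$ of them, and hence at most $N$ phases.

In each case, with probability at least $1/2$, the centers are separated and the true output does not hit $\bar y_N$. Lemma 3 then gives $\|\nabla F(\widehat w)\|\ge2\epsilon$. By averaging, some fixed separated choice of centers has $\mathbb E\|\nabla F(\widehat w)\|^2\ge2\epsilon^2$.

Up to absolute constants, the four instances cover all $T$ below
$$N_\epsilon\min\Big\{\Delta,1+\frac{ds^2}{\epsilon^2}\Big\},\qquad\frac{N_\epsilon\Delta\sigma_\perp^2}{\epsilon^2},\qquad\frac{N_\epsilon V_1}{\epsilon^2},\qquad\min\{r_1,N_\epsilon\}\frac{\min\{\Delta\sigma_{\rm a}^2,ms^2\}}{\epsilon^2},$$
respectively. Since $\sigma_0^2\le V_1$, these quantities sum to at least $T_*/2$. Choosing the instance with the largest one proves the theorem. ∎

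### B.5 Discussion

Suppose that $\Pi_1,\Pi_2$ were known. One could evaluate $\Delta$ masked gradients and one anchor at the same point, use the masked average inside the subspaces, and use the anchor outside them. This estimator is unbiased with variance at most $V/\Delta$, so SGD would need $O(N_\epsilon(\Delta+V/\epsilon^2))$ steps. The last term of $T_*$ is therefore caused by not knowing the subspaces.

## C Why Not Keep the Original Update?

A routine descent argument already sharpens (1) under the assumptions of [13]. Its assumptions on the filter are
$$\mathbb E\|(I-\mathcal P_t)\nabla F(w_t)\|^2\le\kappa\,\mathbb E\|\nabla F(w_t)\|^2+\delta,\qquad\mathbb E\|\mathcal P_t\xi_t\|^2\le\rho\sigma_{\rm m}^2 .$$

**Proposition 1.** *Let $\nu=(\alpha+(1-\alpha)\sqrt\rho)^2\sigma_{\rm m}^2$. If $\eta\le1/L$ and $\mu_\alpha>0$, the update of [13] satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac1{\mu_\alpha}\Big(\frac{2D}{\eta T}+L\eta\nu+(1-\alpha)^2\delta\Big).$$

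*Proof.* Put $\mathcal A=\alpha I+(1-\alpha)\mathcal P_t$ and $v=\nabla F(w_t)$. The noise $\mathcal A\xi_t$ is conditionally centered, and its second moment is at most $\nu$ by Minkowski's inequality. Smoothness and $L\eta\le1$ bound the expected change in $F$ by
$$\mathbb E\Big[-\eta\langle v,\mathcal Av\rangle+\frac\eta2\|\mathcal Av\|^2\Big]+\frac{L\eta^2\nu}2=-\frac\eta2\mathbb E\big[\|v\|^2-(1-\alpha)^2\|(I-\mathcal P_t)v\|^2\big]+\frac{L\eta^2\nu}2 .$$
Apply the signal-preservation assumption and sum over $t$. ∎

This bound is never larger than (1), but it keeps the floor $\delta$. The estimate of $\delta$ in [13] is proportional to the anchor variance divided by a squared spectral gap.

For $\alpha>0$ one may instead take $(\kappa,\delta)=(1,0)$, which is always valid because $0\preceq\mathcal P_t\preceq I$. The floor then disappears, but the effective variance is $\nu/\mu_\alpha^2\ge\sigma_{\rm m}^2/4$, so the contraction is lost. Theorem 3 obtains the contraction and a zero floor together.
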